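# Hyperbolic Distance Completion Is ∃ℝ-Complete in Unrestricted Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic distance completion (HDC) asks whether distances prescribed for some pairs of $N$ entities can be realized in a hyperbolic space of some dimension. In Euclidean and spherical geometry, leaving the dimension free turns this question into a semidefinite program. In hyperbolic geometry, an exact criterion is known for chordal patterns, but the complexity of the general problem has not been determined. The difficulty is that hardness proofs in distance geometry rely on a bound on the dimension. We show that the rank-one part of the decomposed Lorentz Gramian matrix can replace this bound, and prove that HDC is complete for the existential theory of the reals. Hardness holds with only two prescribed distances, and with the promise that the data either fit in a small ball of three-dimensional hyperbolic space or fit in no dimension. A constant-error version is NP-hard, and at bounded radius it has time complexity $2^{\Theta(N)}$ under the exponential time hypothesis. Its Euclidean counterpart is solvable in polynomial time.

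## 1 Introduction

Distance completion is the task of placing entities in a metric space when the distances of only some pairs are prescribed. It underlies sensor localization, molecular reconstruction and multidimensional scaling with missing data. In a Euclidean space of fixed dimension the task is NP-hard (Saxe, 1979). The standard remedy is to leave the dimension free. The prescribed distances are then linear conditions on a positive semidefinite Gramian matrix. The resulting problem, which we call Euclidean distance completion (EDC), is therefore a semidefinite program (Alfakih et al., 1999). The same is true on the sphere.

Hyperbolic space, the third geometry of constant curvature, is now a common target for hierarchical data (Nickel & Kiela, 2017; Sala et al., 2018). We call the corresponding problem with free dimension hyperbolic distance completion (HDC). Tabaghi & Dokmanić (2020) approach incomplete hyperbolic data through a semidefinite relaxation. Putinar & Vishwakarma (2026) solve HDC exactly when the prescribed pairs form a chordal graph, and their criterion parallels those of the other two geometries. However, these results leave open whether free dimension makes the general problem tractable. We know of neither an efficient algorithm nor a hardness result for it.

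In this paper, we prove that HDC is complete for $\exists\mathbb R$. It is thus as hard as deciding whether an arbitrary system of polynomial equations has a real solution. The hard instances need neither large distances nor high dimension. When they are solvable, they have three-dimensional solutions in a ball whose radius can be any positive constant.

The difficulty is that known reductions compute with planar linkages, whose behavior is guaranteed only while they stay in the plane. Our way around this starts from the decomposed Lorentz Gramian matrices, which Suzuki et al. (2021) used to bound the generalization error of hyperbolic ordinal embedding. In that description, distance constraints are linear in a difference of two positive semidefinite matrices. Freeing the dimension removes the rank constraint from one of them, but the other still has rank one. We use linear constraints to transfer this remaining rank condition to the first matrix. This confines selected points to a line in every dimension, and on that line we can do arithmetic.

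### 1.1 Our Contributions

We prove that HDC is $\exists\mathbb R$-complete, already for graphs of bounded degree with two prescribed distances. The number two is optimal. The proof gives a universality theorem for the set of completions. We also prove NP-hardness when a constant error is allowed and a constant fraction of the constraints may be discarded. Finally, we give an exponential-time algorithm for approximate completion at bounded radius, with a matching conditional lower bound.

### 1.2 Related Work

Chordal graphs are exactly those for which realizability of every clique guarantees a completion. This was proved for positive semidefinite matrices by Grone et al. (1984), for EDC by Bakonyi & Johnson (1995), and for HDC by Putinar & Vishwakarma (2026). The last paper is the closest to ours. The decomposition of the Lorentz Gramian appears in Tabaghi & Dokmanić (2020), and Suzuki et al. (2021) extended it to express bounds on the radius.

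Earlier hardness results fix the dimension. Saxe (1979) proved NP-hardness with lengths in $\{1,2\}$. Schaefer (2013) and Abel et al. (2016) proved $\exists\mathbb R$-completeness in the Euclidean plane. Bieker et al. (2023) proved it for recognizing unit disk graphs in the hyperbolic plane. Computing with linkages goes back to Kempe (1876). Universality theorems were proved by Kapovich & Millson (2002) in the Euclidean plane and by Kourganoff (2016) in the hyperbolic plane. We follow their plan of building addition and multiplication, but need constructions that remain correct in all dimensions.

Completion to a tree metric is NP-complete (Farach et al., 1995). Since hyperbolic space resembles a tree at large scales, this suggests NP-hardness of HDC for very large distances. It does not address bounded radius or $\exists\mathbb R$-hardness.

The elementary geometry that we use is classical. It consists of the hyperbolic forms of the median and bimedian formulas, and the absence of flat strips in negative curvature (Bridson & Haefliger, 1999, Chapter II.2). We prove the versions that we need.

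## 2 Preliminaries

**Notation.** We write $e_0,\dots,e_D$ for the standard basis of $\mathbb R^{1+D}$, and $P\succeq0$ if $P$ is positive semidefinite. Graphs are finite and simple, and $N$ denotes the number of vertices.

### 2.1 Hyperbolic Space

Define
$$[p,q]=p_0q_0-\sum_{k=1}^Dp_kq_k,\qquad \mathbb H^D=\{p\in\mathbb R^{1+D}:[p,p]=1,\ p_0>0\}.$$
The distance is given by $\cosh d(p,q)=[p,q]$. The form is negative definite on the orthogonal complement of each point of $\mathbb H^D$. We regard $\mathbb H^D$ as a subset of $\mathbb H^{D+1}$ and call $e_0$ the origin. Two perpendicular lines through the origin are
$$\gamma(s)=\cosh s\,e_0+\sinh s\,e_1,\qquad \gamma^\perp(s)=\cosh s\,e_0+\sinh s\,e_2.$$
Any $N$ points span a linear space of dimension at most $N$, so they have an isometric copy in $\mathbb H^{N-1}$.

The *Lorentz Gramian* of $p_1,\dots,p_N$ is $G=([p_i,p_j])_{i,j}$. Our sign is opposite to that of Suzuki et al. (2021). With free dimension, their characterization takes the following form. A matrix $G$ is the Lorentz Gramian of points within distance $R$ of the origin if and only if
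$$G=tt^\top-P,\qquad P\succeq0,\qquad P_{ii}=t_i^2-1,\qquad 1\le t_i\le\cosh R.\tag{1}$$
Indeed, write $p_i=(t_i,u_i)$ and let $P$ be the Euclidean Gramian of the $u_i$. For the converse, factor $P$. We call $tt^\top$ the *timelike part* and $P$ the *spacelike part*.

### 2.2 HDC and EDC

An instance of HDC is a graph $(V,E)$ with a rational number $g_{uv}\ge1$ on each edge. A *realization* in $\mathbb H^D$ is a map $f:V\to\mathbb H^D$ such that $[f(u),f(v)]=g_{uv}$ for all $uv\in E$. As usual in matrix completion, $f$ need not be injective. HDC asks whether a realization exists for some $D$. EDC is the same question for prescribed squared distances in $\mathbb R^D$.

The *error* of a map $f$ on an edge $uv$ is $|d(f(u),f(v))-\operatorname{arcosh}g_{uv}|$. An *$\varepsilon$-realization* has error at most $\varepsilon$ on every edge. The *stress* of $f$ is the sum of its squared errors.

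### 2.3 Existential Theory of the Reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP; see Schaefer et al. (2024). We use the following known results.

- **(F1)** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen et al., 2018).
- **(F2)** There is $\rho>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $\rho$ fraction of the clauses. This holds when every variable occurs five times (Feige, 1998).
- **(F3)** Under the exponential time hypothesis (ETH), 3-SAT with $k$ clauses cannot be decided in time $2^{o(k)}$ (Impagliazzo et al., 2001).

An *arithmetic system* $\Sigma$ in $n$ variables is a list of equations of the forms $x=1$, $x+y=z$ and $xy=z$. Variables may repeat within an equation. We write $\operatorname{Sol}(\Sigma)$ for its set of solutions in $[0,1]^n$, and $|\Sigma|$ for the number of variables plus the number of equations.

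## 3 Complexity of HDC

### 3.1 Restriction on the Instances

Our hard instances have a simple form. A *two-length graph* is a graph with weights $w:E\to\{1,2\}$. At *scale* $\ell\in(0,1]$, it prescribes the distance $\ell w_{uv}$ on the edge $uv$. Equivalently, it prescribes the distance $w_{uv}$ in curvature $-\ell^2$. Throughout, we put
$$c=\cosh\ell,\qquad \eta=c-1\in(0,0.55),\qquad \operatorname{val}(p,q)=\frac{[p,q]-1}{\eta}.$$
The *value* $\operatorname{val}(p,q)$ is nonnegative, and it is at most $1$ exactly when $d(p,q)\le\ell$.

### 3.2 Main Result: ∃ℝ-Completeness

**Theorem 1.** *For every $\ell\in(0,1]$, it is $\exists\mathbb R$-hard to distinguish the following cases for a two-length graph of bounded degree at scale $\ell$.*

- **(Yes)** *It has a realization in $\mathbb H^3$ within distance $12\ell$ of the origin.*
- **(No)** *It has no realization in any $\mathbb H^D$.*

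*The reduction and the degree bound do not depend on $\ell$.*

**Corollary 2.** *HDC is $\exists\mathbb R$-complete, even for graphs of bounded degree with all $g_{uv}\in\{5/4,17/8\}$. The same holds for realizability in $\mathbb H^D$ for every fixed $D\ge3$.*

*Proof.* For hardness, take $\ell=\ln2$. For membership, it suffices to consider dimension at most $N-1$. A realization is then described by polynomially many equations and inequalities of degree at most two in its coordinates. ∎

**Remark.** Two distances are necessary. If all $g_{uv}$ equal $c$, the points $\sqrt c\,e_0+\sqrt{c-1}\,e_i$, for $1\le i\le N$, form a realization.

Theorem 1 follows from an exact simulation of arithmetic systems. For a graph with marked pairs of vertices $(a_i,b_i)$ and a map $f$, put $\xi(f)=\big(4\operatorname{val}(f(a_i),f(b_i))\big)_i$.

**Theorem 3.** *From an arithmetic system $\Sigma$ one can construct in polynomial time a two-length graph $\Gamma(\Sigma)$ with $O(|\Sigma|)$ vertices and edges and one marked pair for each variable. The following hold at every scale $\ell\in(0,1]$.*

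1. *Every realization $f$, in any dimension, satisfies $\xi(f)\in\operatorname{Sol}(\Sigma)$.*
2. *Every $x\in\operatorname{Sol}(\Sigma)$ equals $\xi(f)$ for a realization $f$ in $\mathbb H^3$ within distance $12\ell$ of the origin. One can take $f(a_i)=\gamma(0)$ and $f(b_i)=\gamma(r_i)$, where $r_i\ge0$ is determined by $x_i$.*
3. *The marked vertices are distinct and pairwise nonadjacent, and each marked pair has a common neighbor. If every variable occurs in at most $k\ge1$ equations, the maximum degree is $O(k)$.*

We explain the proof in Section 4 and complete it in the Supplementary Materials.

*Proof of Theorem 1.* Take a system as in (F1) and replace each variable $x$ by $x'=x/2$. Introduce constants through $u=1$, $v+v=u$ and $v\cdot v=q$, so that $v=1/2$ and $q=1/4$. The three kinds of equation become $x'u=v$, $x'+y'=z'$ and $x'y'=q$. Impose $x'\ge1/4$ by $q+s_x=x'$, with a new variable $s_x$. This arithmetic system is solvable in the unit cube exactly when the original system is solvable in $[1/2,2]$.

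Next, replace the occurrences of each variable by separate copies $x^{(1)},x^{(2)},\dots$. Link them by $x^{(j)}u_j=x^{(j+1)}$ and $u_j=1$, with new variables $u_j$. Every variable now occurs in at most three equations. Apply Theorem 3. ∎

### 3.3 Approximate Completion

The problem remains hard when exact equality is not required.

**Theorem 4.** *For every $\ell\in(0,1]$ there is $\varepsilon>0$ with the following properties.*

1. *Among two-length graphs of bounded degree, it is NP-hard to distinguish case (Yes) from the case in which every map into every $\mathbb H^D$ has error greater than $\varepsilon$ on at least $\varepsilon|E|$ edges.*
2. *Under ETH, no algorithm running in time $2^{o(N)}$ distinguishes two-length graphs in case (Yes) from those with no $\varepsilon$-realization in any dimension.*

The decomposition (1) gives a matching upper bound, because the problem becomes convex once $t$ is known.

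**Theorem 5.** *Given an HDC instance, an integer $\Lambda\ge2$ and a rational $\varepsilon\in(0,1)$, one can distinguish instances realizable within distance $\ln\Lambda$ of the origin from instances with no $\varepsilon$-realization in any dimension. The running time is $(1+32\Lambda^2/\varepsilon^2)^N$ times a polynomial in the input length.*

The proofs of both theorems are in the Supplementary Materials. At fixed radius and sufficiently small fixed error, they show that the time complexity is $2^{\Theta(N)}$ under ETH.

### 3.4 Comparison between EDC and HDC

EDC has no timelike part. Its analogue of the problem in Theorem 5 is a single convex program over Gramians with bounded diagonal, which can be solved to the required accuracy in polynomial time. The same holds on the sphere. Thus, for lengths in $\{1,2\}$, approximate completion is tractable at curvature zero and NP-hard at every curvature in $[-1,0)$.

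There are also differences that need no complexity assumption. The Gramians that complete a Euclidean or spherical instance form a convex set. In hyperbolic space, the following holds.

**Corollary 6.** *Let $S=\{x\in[0,1]^n:Q_1(x)\ge0,\dots,Q_m(x)\ge0\}$, where the $Q_j$ have integer coefficients. There is a two-length graph with $n$ marked pairs such that, for every $\ell\in(0,1]$ and $D\ge3$, the image under $\xi$ of its realizations in $\mathbb H^D$ is exactly $S$. Moreover, the set of Lorentz Gramians completing an instance can have $2^{\Omega(N)}$ connected components.*

*Proof.* Write $Q_j=Q_j^+-Q_j^-$ with nonnegative integer coefficients, and choose $k$ with $Q_j^\pm(1,\dots,1)\le2^k$ for all $j$. An arithmetic system can define $1/2$ as above and $0$ by $z+z=z$. It can then compute $2^{-k}Q_j^\pm(x)$ with all intermediate values in $[0,1]$. Add the equations $2^{-k}Q_j^-+s_j=2^{-k}Q_j^+$, apply Theorem 3, and keep only the marks of $x_1,\dots,x_n$.

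For the last claim, use the equations $x_ix_i=x_i$. Then $N=O(n)$, and $\xi$ is a continuous function of the Gramian with image $\{0,1\}^n$. ∎

Euclidean stress is a convex function of the Gramian, so lifting to high dimension is a remedy for bad local minima. This remedy fails in hyperbolic space.

**Corollary 7.** *For every $\ell\in(0,1]$ there is a two-length graph that is realizable in $\mathbb H^3$ and whose stress has a local minimum of positive value in every dimension $D\ge3$.*

The proof is in the Supplementary Materials.

### 3.5 Limitation

We do not know whether $\mathbb H^3$ can be replaced by $\mathbb H^2$ in Theorem 1. The constant $\varepsilon$ in Theorem 4 comes from compactness, and we have not estimated its dependence on $\ell$. Our results concern incomplete data in the worst case. They do not determine the complexity of least-distortion embedding of a fully specified metric, or of recovery from random measurements.

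## 4 Proof Techniques

This section describes the construction behind Theorem 3. We first show how to require two unknown distances to be equal. We then use such equalities to force collinearity, and collinearity to obtain arithmetic. We identify vertices with their images under a realization.

### 4.1 Difficulty in HDC and Our Solution

Our constructions must be correct in every dimension. Linear identities among Gramian entries have this property, but in Euclidean space they can define only convex sets. We therefore need a nonlinear consequence of linear conditions that is specific to the decomposition (1).

Suppose that nonzero vectors $\nu=(\tau,u)$ and $\nu'=(\tau',u')$ satisfy
$$[\nu,\nu]=[\nu,\nu']=[\nu',\nu']=0.\tag{2}$$
If they are fixed linear combinations of the unknown points, these conditions are linear in the Gramian. They say that the spacelike Gramian of $u,u'$ equals the timelike Gramian of $\tau,\tau'$, which has rank one. Hence $\|\tau'u-\tau u'\|^2=0$. Since $\tau$ and $\tau'$ are nonzero, we obtain:

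$$\text{nonzero vectors satisfying (2) are proportional.}\tag{3}$$

The factor of proportionality remains free. Thus (3) restricts the dimension of a configuration while still allowing it to move.

### 4.2 Copying an Unknown Distance

A *bar* $(a,m,b)$ consists of edges $am$ and $mb$ of weight $1$ and an edge $ab$ of weight $2$. Every realization of a bar satisfies
$$a+b=2c\,m.\tag{4}$$
Indeed, $\cosh2\ell=2c^2-1$ shows that $v=a+b-2cm$ satisfies $[v,m]=[v,v]=0$, so $v=0$.

A *rhombus* between the pairs $(a,b)$ and $(a',b')$ consists of:

- bars $(a,m,a')$ and $(b,m',b')$, where $m,m'$ are new vertices;
- edges $ab'$ and $ba'$ of weight $2$;
- an edge $mm'$ of weight $1$.

By (4), the first two items give
$$4c^2[m,m']=[a+a',b+b']=[a,b]+[a',b']+2(2c^2-1).$$
The last edge therefore has the correct length if and only if
$$[a,b]+[a',b']=2+4c^2\eta.\tag{5}$$

A *copier* between two pairs $W_0$ and $W_{10}$ consists of nine pairs $W_1,\dots,W_9$ of new vertices and a rhombus between each two consecutive pairs. Each of $W_0,W_{10}$ consists of two distinct vertices, but these two pairs may overlap. Let $\Omega$ be the closed disk of radius $2\ell$ about the origin in $\mathbb H^2$.

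**Lemma 8.** *In every realization of a copier, $W_0$ and $W_{10}$ have the same length. Conversely, every placement of these pairs in $\Omega$ with a common length at most $\ell$ extends to a realization in $\mathbb H^3$ within distance $12\ell$ of the origin.*

The proof is in the Supplementary Materials.

A *diagram* is a two-length graph together with *congruences* $ab\equiv a'b'$, which require $d(a,b)=d(a',b')$. A realization of a diagram is *tame* if it lies in $\Omega$ and every pair occurring in a congruence has length at most $\ell$. Lemma 8 allows us to work with diagrams, provided that the intended realizations are tame.

### 4.3 Collinearity from the Timelike Part

**Lemma 9.** *Let $(o^-,o,o^+)$ and $(p^-,p,p^+)$ be bars in $\mathbb H^D$ with*
$$d(p^-,o^-)=d(p,o)=d(p^+,o^+).$$
*Then $p$ lies on the line through $o^-$ and $o^+$.*

*Proof.* Put $\sigma=\sinh\ell$. By (4), we can write
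$$o^\pm=co\pm\sigma\omega,\qquad p^\pm=cp\pm\sigma\omega',$$
where $[o,\omega]=[p,\omega']=0$ and $[\omega,\omega]=[\omega',\omega']=-1$. The hypothesis reads
$$[p,o]=c^2[p,o]\pm c\sigma\big([p,\omega]+[\omega',o]\big)+\sigma^2[\omega',\omega]$$
for both signs. Hence $[p,\omega]+[\omega',o]=0$ and $[\omega',\omega]=-[p,o]$.

It follows that $p+\omega'$ and $o+\omega$ satisfy (2), and so do $p-\omega'$ and $o-\omega$. All four vectors are nonzero. By (3), both $p\pm\omega'$ lie in the span of $o$ and $\omega$, and therefore so does $p$. ∎

In Euclidean space every translate of a bar satisfies the hypothesis of Lemma 9. This is the step at which the geometries differ.

### 4.4 Proof Sketch of Theorem 3

We represent a number by the value of a pair of vertices, and use the same capital letter for both. Lemma 9 lets us construct a segment of variable length together with its midpoint. The median formula for this segment gives two operations.

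**Lemma 10.** *For each of the relations*
$$\text{(M)}\quad A+B=2C,\qquad\qquad\text{(P)}\quad A+B+\eta AB=C,$$
*there is a fixed diagram, independent of $\ell$, attached to the pairs $A,B,C$ only by congruences. Every realization, in any dimension, satisfies the relation. Every placement of the pairs in $\Omega$ with values in $[0,1]$ satisfying the relation extends to a tame realization. The three pairs need not be different.*

Relation (M) provides linear equations. Comparing two instances of (P) and cancelling their linear terms gives multiplication, and $\eta$ drops out. Replacing all congruences by copiers then yields $\Gamma(\Sigma)$. The Supplementary Materials contain the full proofs of Lemma 10 and Theorem 3.

## 5 Conclusion

We have shown that hyperbolic distance completion is $\exists\mathbb R$-complete without any restriction on the dimension, and NP-hard even with constant error. The cause is the rank-one timelike part of the Lorentz Gramian. Once it is fixed, the problem is convex. When it is free, it can encode arbitrary polynomial equations. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time method with a general accuracy guarantee therefore needs assumptions on the data or on the pattern of observations. A small radius and the freedom to use extra dimensions do not suffice.

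# Supplementary Materials

## A Proof of Lemma 8

By (5), the pairs $W_k$ and $W_{k+2}$ have the same length for $0\le k\le8$. This proves the first claim.

For the converse, let $2\alpha\le\ell$ be the common length. We place the even pairs in $\mathbb H^2$ and the odd pairs perpendicular to it.

**Lengths.** Since $\sinh^2\alpha\le\sinh^2(\ell/2)=\eta/2$, there is $\beta>0$ with $\sinh^2\alpha+\sinh^2\beta=2c^2\eta$. Equivalently,
$$\cosh2\alpha+\cosh2\beta=2+4c^2\eta.\tag{6}$$
The arithmetic–geometric mean inequality gives $1\le\cosh\alpha\cosh\beta\le1+c^2\eta$. Also,
$$\cosh2\ell-c(1+c^2\eta)=(c^2-1)(1+c-c^2)>0,$$
because $1<c\le\cosh1<(1+\sqrt5)/2$. Hence there is $h\in[\ell,2\ell]$ with
$$\cosh h\,\cosh\alpha\,\cosh\beta=\cosh2\ell.\tag{7}$$

**Centers.** For $k\in\{0,10\}$, write the two points of $W_k$ as $\cosh\alpha\,\mu_k\pm\sinh\alpha\,n_k$. Here $\mu_k$ is their midpoint, which lies in $\Omega$ by convexity. The vector $n_k\in\mathbb R^{1+2}$ satisfies $[\mu_k,n_k]=0$ and $[n_k,n_k]=-1$. If $\alpha=0$, choose any such vector.

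Choose $\mu_1\in\mathbb H^2$ at distance $h$ from $\mu_0$ on the line $\{p:[p,n_0]=0\}$. Choose $\mu_9$ from $\mu_{10}$ and $n_{10}$ in the same way. Then
$$d(\mu_1,\mu_9)\le2h+4\ell\le6h.$$
Let $\mu_5$ be the midpoint of $\mu_1$ and $\mu_9$.

For any two points of $\mathbb H^2$ at distance at most $4h$, some point is at distance $2h$ from both. This is clear if they coincide, and otherwise follows by moving along their perpendicular bisector. Choose such a point $\mu_3$ for $\mu_1,\mu_5$, and such a point $\mu_7$ for $\mu_5,\mu_9$.

For $k\in\{2,4,6,8\}$, let $\mu_k$ be the midpoint of $\mu_{k-1}$ and $\mu_{k+1}$. Let $n_k\in\mathbb R^{1+2}$ be orthogonal to these two points, and hence to $\mu_k$, with $[n_k,n_k]=-1$. For odd $k$, put $n_k=e_3$. For $0\le k\le9$ we now have
$$[\mu_k,\mu_{k+1}]=\cosh h,\qquad[n_k,\mu_{k+1}]=[\mu_k,n_{k+1}]=[n_k,n_{k+1}]=0.\tag{8}$$

**The realization.** Place $W_k$ at
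$$\cosh\alpha\,\mu_k\pm\sinh\alpha\,n_k\quad(k\text{ even}),\qquad\cosh\beta\,\mu_k\pm\sinh\beta\,n_k\quad(k\text{ odd}).$$
These points lie in $\mathbb H^3$, and the pairs have lengths $2\alpha$ and $2\beta$ respectively. By (7) and (8), all four distances between consecutive pairs equal $2\ell$. Put the middle vertex of each bar at the midpoint of its ends. By (6), equation (5) holds, so the last edge of each rhombus has length $\ell$.

Finally, every vertex of the copier is joined to a vertex of $W_0$ or $W_{10}$ by a path of total weight at most $10$. It therefore lies within distance $12\ell$ of the origin. ∎

## B Proof of Lemma 10

**A segment and its midpoint.** Both diagrams contain three bars $(o^-,o,o^+)$, $(p^-,p,p^+)$ and $(q^-,q,q^+)$ on new vertices, with the congruences
$$p^-o^-\equiv po\equiv p^+o^+,\qquad q^-o^-\equiv qo\equiv q^+o^+,\qquad po\equiv qo,\qquad po^+\equiv qo^-.$$
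Consider any realization. By Lemma 9, both $p$ and $q$ lie on the line of the first bar. Parametrize this line by arclength, with $o$ at $0$ and $o^\pm$ at $\pm\ell$. Let $s$ and $s'$ be the parameters of $p$ and $q$.

The last two congruences give $s^2=s'^2$ and $(s-\ell)^2=(s'+\ell)^2$, so $s'=-s$. Hence $p+q=2[p,o]\,o$, and every point $v$ of the ambient space satisfies
$$[v,p]+[v,q]=2[p,o]\,[v,o].\tag{9}$$

Conversely, for any $s\in[0,\ell]$, put $o=\gamma(0)$, $p=\gamma(s)$ and $q=\gamma(-s)$. Obtain the ends of the bars by shifting these parameters by $\pm\ell$. All points lie in $\Omega$, and all congruences hold, with lengths $s$ or $\ell-s$. This realization is tame.

Below, $r_A,r_B,r_C$ denote the lengths of the three given pairs, so that $\cosh r_A=1+\eta A$, and similarly for $B$ and $C$.

**Relation (P).** Add a vertex $v$ and the congruences
$$po\equiv A,\qquad vo\equiv B,\qquad vp\equiv C,\qquad vq\equiv C.$$
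By (9), every realization satisfies $1+\eta C=(1+\eta A)(1+\eta B)$, which is (P).

Conversely, suppose that (P) holds with values in $[0,1]$. Take $s=r_A$ and $v=\gamma^\perp(r_B)$. Then
$$[v,p]=[v,q]=\cosh r_A\cosh r_B=\cosh r_C.$$
Since $r_A,r_B,r_C\le\ell$, the realization is tame.

**Relation (M).** Add vertices $v,v'$ and the congruences
$$vp\equiv A,\qquad vq\equiv B,\qquad v'p\equiv C,\qquad v'q\equiv C,\qquad vo\equiv v'o.$$
Applying (9) to $v$ and $v'$ gives $\cosh r_A+\cosh r_B=2\cosh r_C$, which is (M).

Conversely, suppose that (M) holds with values in $[0,1]$. Put $s=|r_A-r_B|/2$ and $r=(r_A+r_B)/2$. Take $v=\gamma(r)$ if $r_A\le r_B$, and $v=\gamma(-r)$ otherwise. Then $d(v,p)=r_A$ and $d(v,q)=r_B$. With $v'=\gamma^\perp(r)$ we have $d(v',o)=d(v,o)$ and
$$[v',p]=[v',q]=\cosh s\cosh r=\tfrac12(\cosh r_A+\cosh r_B)=\cosh r_C.$$
Since $s,r,r_A,r_B,r_C\le\ell$, this realization is tame. ∎

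## C Proof of Theorem 3

**Step 1: rewriting the system.** We translate $\Sigma$ into a system $\Sigma'$ that uses only (M), (P) and equations of the form $I=1$.

For each variable and each equation of $\Sigma$, introduce separate auxiliary variables $I,O,H,U$ with
$$I=1,\qquad O+I+\eta OI=I,\qquad O+I=2H,\qquad O+H=2U.$$
The unique solution has $O=0$, $H=1/2$ and $U=1/4$.

A linear equation $A_1+A_2+A_3+A_4=B_1+B_2+B_3+B_4$ is expressed with five new variables by
$$\begin{aligned}
A_1+A_2&=2C_1,& A_3+A_4&=2C_2,& C_1+C_2&=2C_5,\\
B_1+B_2&=2C_3,& B_3+B_4&=2C_4,& C_3+C_4&=2C_5.
\end{aligned}$$
If all $A_j$ and $B_j$ lie in $[0,1]$, so do all $C_j$. Shorter sums are padded with $O$.

For each variable $x$ of $\Sigma$, introduce $X$ and $\bar X$ with $X+\bar X=U$. Translate $x=1$ into $X=U$, and $x+y=z$ into $X+Y=Z$. Translate $xy=z$, with new variables $S$ and $T$, into
$$X+Y+\eta XY=S,\qquad Z+U+\eta ZU=T,\qquad S+Z+U=T+X+Y.$$
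Eliminating $S$ and $T$ gives $\eta(XY-ZU)=0$. Since $\eta>0$, this is equivalent to $(4X)(4Y)=4Z$.

We obtain two properties.

- **(a)** Every nonnegative solution of $\Sigma'$ gives an element of $\operatorname{Sol}(\Sigma)$ through $x=4X$. The bound $x\le1$ follows from $X+\bar X=1/4$.
- **(b)** Every element of $\operatorname{Sol}(\Sigma)$ arises in this way from a solution of $\Sigma'$ with all variables in $[0,1]$. For $S$ and $T$, this follows from $0\le S,T\le1/2+\eta/16<1$.

**Step 2: the graph.** Create a pair of new vertices for each variable of $\Sigma'$. For each equation $I=1$, join the two vertices of $I$ by an edge of weight $1$. For each relation (M) or (P), attach a new copy of the diagram of Lemma 10. Replace every congruence by a new copier. Mark the pairs $X$ that correspond to the variables of $\Sigma$.

This is $\Gamma(\Sigma)$. Every edge of a copier has an endpoint that is new to that copier, so the graph is simple. The construction does not use $\ell$. It adds a bounded number of vertices and edges for each variable and each equation of $\Sigma$.

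**Step 3: verification.** In any realization of $\Gamma(\Sigma)$, all congruences hold by Lemma 8. By Lemma 10, the values of the pairs solve $\Sigma'$. Values are nonnegative, so (a) proves claim 1.

Given $x\in\operatorname{Sol}(\Sigma)$, take a solution of $\Sigma'$ from (b). Place each pair $A$ at $(\gamma(0),\gamma(r_A))$, where $r_A=\operatorname{arcosh}(1+\eta A)\le\ell$. Lemma 10 extends this placement to a tame realization of each attached diagram. Lemma 8 extends it further to each copier, in $\mathbb H^3$ and within distance $12\ell$ of the origin. The extensions involve disjoint sets of new vertices, so they are compatible. This proves claim 2.

Marked vertices are adjacent only to new vertices of copiers. Each marked pair occurs in a congruence, through the equation $X+\bar X=U$, and the adjacent rhombus supplies a common neighbor. Each congruence containing a vertex adds a bounded amount to its degree. Each unmarked variable of $\Sigma'$ occurs in $O(1)$ relations, and each marked one in $O(k)$ relations. This proves claim 3. ∎

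## D Proofs of Theorem 4 and Corollary 7

**Lemma 11.** *Fix $\ell\in(0,1]$ and a solvable arithmetic system $\Sigma$. There is $\varepsilon_0>0$ such that every $\varepsilon_0$-realization $f$ of $\Gamma(\Sigma)$, in any dimension, satisfies $\|\xi(f)-x\|_\infty\le1/3$ for some $x\in\operatorname{Sol}(\Sigma)$.*

*Proof.* Otherwise there are $(1/j)$-realizations $f_j$ for which $\xi(f_j)$ has distance greater than $1/3$ from $\operatorname{Sol}(\Sigma)$. We may assume that they all lie in $\mathbb H^{N-1}$.

Move each connected component by an isometry so that one of its vertices is at the origin. This preserves edge lengths. It also preserves $\xi$, because each marked pair lies in one component. Since edge lengths are bounded, the maps are now uniformly bounded. A subsequence converges to a realization $f$ with $\xi(f)\notin\operatorname{Sol}(\Sigma)$, contradicting Theorem 3. ∎

*Proof of Theorem 4.* For each clause of a 3-CNF formula, form an arithmetic system as follows. Define the constants $0$ and $1$. For each variable $x$ of the clause, impose $xx=x$ and $x+\bar x=1$. Require the product of the negated literals to be $0$, using auxiliary variables for partial products. Restricted to the variables of the clause, the solutions are exactly its satisfying assignments. Only finitely many systems arise up to renaming, so a single $\varepsilon_0$ in Lemma 11 serves for all of them.

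Take the graph of Theorem 3 for each clause, and identify marked pairs that represent the same Boolean variable. By claim 3 of that theorem, the clause graphs remain edge-disjoint. Each has at most $K$ vertices and at most $K$ edges, for an absolute constant $K$. If variables occur a bounded number of times, the degree is bounded.

If the formula is satisfiable, the realizations in claim 2 agree on the identified pairs. The whole graph is then in case (Yes).

Conversely, let $f$ be any map into any $\mathbb H^D$. Set a Boolean variable to $1$ exactly when its coordinate of $\xi(f)$ is at least $1/2$. By Lemma 11, this assignment satisfies every clause whose graph has all errors at most $\varepsilon_0$.

Suppose that there are $k$ clauses and every assignment violates at least $\rho k$ of them. Then at least $\rho k\ge(\rho/K)|E|$ edges have error greater than $\varepsilon_0$. With $\varepsilon=\min\{\varepsilon_0,\rho/K\}$, the first claim follows from (F2).

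For any unsatisfiable formula, the same argument excludes an $\varepsilon$-realization. Since $N\le Kk$, the second claim follows from (F3). ∎

*Proof of Corollary 7.* Let $\Gamma_0$ and $\Gamma_1$ be the graphs of the one-variable systems $xx=x$ and $x=1$. Take $\varepsilon_0$ from Lemma 11 for $\Gamma_0$, and choose an integer $M$ with $M\varepsilon_0^2>4|E(\Gamma_1)|$. Glue $M$ copies of $\Gamma_0$ and one copy of $\Gamma_1$ along their marked pairs. The solution $x=1$ gives a realization in $\mathbb H^3$.

Fix $D\ge3$, and let $\mathcal U$ be the closed set of maps with $\xi\le1/2$. The stress attains its minimum on $\mathcal U$. Indeed, a minimizing sequence has bounded edge lengths, and we can normalize its components as in Lemma 11.

Realize every copy of $\Gamma_0$ with $x=0$ as in claim 2 of Theorem 3, and send all vertices of $\Gamma_1$ to the origin. This map lies in $\mathcal U$ and has stress at most $4|E(\Gamma_1)|$. By Lemma 11, every map with $\xi=1/2$ has stress greater than $M\varepsilon_0^2$.

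A minimizer on $\mathcal U$ therefore has $\xi<1/2$, so it is a local minimizer among all maps. Its stress is positive, because every realization has $\xi=1$. ∎

## E Proof of Theorem 5

For $\lambda\in[1,\Lambda]$, put
$$t(\lambda)=\tfrac12(\lambda+\lambda^{-1}),\qquad s(\lambda)=\tfrac12(\lambda-\lambda^{-1}).$$
Both functions are 1-Lipschitz and take values in $[0,\Lambda]$. The points within distance $\ln\Lambda$ of the origin are exactly those of the form $(t(\lambda),s(\lambda)y)$, with $y$ a Euclidean unit vector. Thus the matrices in (1), for $R=\ln\Lambda$, are exactly those with entries
$$G_{uv}(\boldsymbol\lambda,Y)=t(\lambda_u)t(\lambda_v)-s(\lambda_u)s(\lambda_v)Y_{uv},$$
where $\boldsymbol\lambda\in[1,\Lambda]^N$ and $Y\succeq0$ has unit diagonal.

Put $\theta=\varepsilon^2/2$ and $\delta=\theta/(16\Lambda)$. Enumerate all $\boldsymbol\lambda$ with coordinates in $[1,\Lambda]\cap(1+\delta\mathbb Z)$. There are at most $(1+32\Lambda^2/\varepsilon^2)^N$ of them. For each one, compute
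$$\min_Y\ \max_{uv\in E}\ |G_{uv}(\boldsymbol\lambda,Y)-g_{uv}|\tag{10}$$
to additive accuracy $\theta/4$. Accept if some computed value is at most $\theta/2$.

The objective in (10) is convex and $\Lambda^2$-Lipschitz, with rational coefficients. In the off-diagonal coordinates of $Y$, the feasible set lies between the balls of radii $1/N$ and $N$ about zero, and it has a polynomial-time separation oracle. The ellipsoid method approximates the minimum of such a function over such a set in time polynomial in the input length and $\log(1/\theta)$ (Grötschel et al., 1988). This gives the stated running time.

Suppose that a realization of the required radius exists. Round its $\lambda_u$ down to the grid and keep $Y$. Since $|Y_{uv}|\le1$, each Gramian entry changes by at most $4\Lambda\delta=\theta/4$. The algorithm therefore accepts.

Conversely, if it accepts, some value of (10) is at most $3\theta/4$. Factoring a minimizing $Y$ gives a map $f$ into $\mathbb H^N$ with $|[f(u),f(v)]-g_{uv}|<\varepsilon^2/2$ on every edge. For $a,b\ge0$, we have
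$$|\cosh a-\cosh b|\ge\cosh(a-b)-1\ge\tfrac12(a-b)^2.$$
Hence $f$ is an $\varepsilon$-realization. ∎
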